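# Sharp limit of perfect reconstruction by global minimization of SCAD and MCP with small nonconvexity parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a signal of density $\rho$ from $\alpha N$ Gaussian measurements by minimizing the SCAD or MCP penalty. Sakata and Obuchi derived a reconstruction limit for this problem from the local stability of a replica symmetric solution, and found that it tends to $\rho$ as the nonconvexity parameter $\lambda$ vanishes. We rigorously determine the limit of the global minimization in this regime. With $H$ the binary entropy and $e^{-L}\propto\lambda$ the width of the penalty relative to the signal, the limit is
$$\rho+\frac{H(\rho)}{L+\frac32\ln L-\frac12\ln\ln L+C_\rho+o(1)},$$
where $C_\rho$ is explicit. Equivalently, we obtain the critical $\lambda$ up to a factor $1+o(1)$ as $\alpha\downarrow\rho$. It is exponentially smaller than the replica symmetric value. Throughout the failure phase we also determine the minimum penalty and the mean squared error, which jumps at the transition from zero to a value of order $L$.

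## 1. Introduction

In compressed sensing, a sparse vector $x^0\in\mathbb R^N$ is to be recovered from $y=Ax^0\in\mathbb R^M$ with $M<N$ [1, 2]. The standard benchmark takes $A$ to be i.i.d. Gaussian and lets $N\to\infty$, with $M/N\to\alpha$ and a fraction $\rho$ of nonzero components. Minimization of the $\ell_0$ norm then succeeds whenever $\alpha>\rho$. Both $\ell_1$ minimization [3] and Bayes-optimal message passing [4] need more measurements.

The smoothly clipped absolute deviation (SCAD) [5] and the minimax concave penalty (MCP) [6] interpolate between $\ell_1$ and $\ell_0$ through two parameters $\lambda$ and $a$. They lead to the problem
$$\min_x\ \sum_{i=1}^NJ(x_i;\lambda,a)\quad\text{subject to}\quad y=Ax.\tag{1}$$
Sakata and Obuchi [7] analysed (1) under the replica symmetric (RS) assumption. They defined the reconstruction limit $\alpha_c(\rho)$ by the local stability of the solution with zero error, and found that $\alpha_c(\rho)\to\rho$ as $\lambda\to0$. Their analysis shows no first order transition, and for small $\lambda$ it has no admissible solution in part of the failure phase. Gu, Sakata and Obuchi [8] noted that the RS description may miss the global structure of (1), and improved the algorithm of [7] by one-step replica symmetry breaking. Replica analyses also exist for the $\ell_p$, $\ell_0$ and log-sum penalties [9–11].

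Less has been proved about global minimizers. There are bounds on the thresholds of $\ell_p$ minimization [12–14], and penalties sufficiently close to $\ell_0$ are known to inherit its recovery properties [15, 16]. To our knowledge, none of these works determines even the order at which the limit of (1) approaches $\rho$.

In this paper we prove, with matching upper and lower bounds, that the limit of (1) is
$$\rho+\frac{H(\rho)}{L+\frac32\ln L-\frac12\ln\ln L+\frac12\ln\frac{e\rho(1-\rho)}{2H(\rho)}+o(1)},\qquad L=\ln\frac{\sigma_x}{b}\to\infty.\tag{2}$$
Here $\sigma_x^2$ is the second moment of a nonzero component, $b=(a+1)\lambda/2$ for SCAD, and $b=a\lambda/2$ for MCP. The formula is uniform in $a$ and holds for a wide class of signal distributions.

Equation (2) proves the prediction of [7] that the limit tends to $\rho$. It also shows that $\alpha_c$ is not the limit of (1) for small $b$, because $\alpha_c-\rho=O(Le^{-L})$. Below (2), the minimizers have a support almost unrelated to the true one, and we compute their penalty and their error.

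Several ingredients come from earlier work. The balance between the entropy of supports and a logarithmic gain per excess measurement appears in the analysis of noisy support recovery by Reeves and Gastpar [17]. Fitting a vector with a few random columns was studied by the replica method in [18]. All-or-nothing transitions were established for binary signals of sublinear sparsity in [19]. Our lower bound uses planting [20], a second moment taken around a centre that depends on the disorder, in the spirit of [21], and Frieze's use of concentration to amplify a subexponential probability [22].

Sec. 2 fixes the setting. Sec. 3 bounds the probability that a wrong vector has a small penalty, and Sec. 4 shows that the bound is attained. Sec. 5 derives the reconstruction limit and describes the failure phase. Sec. 6 discusses the scope of the results.

## 2. Definition of the penalties and the model

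### 2.1 Common form of SCAD and MCP

Both penalties are even and vanish at zero. For $x>0$, $\lambda>0$ and $a>1$, their derivatives are
$$J'_{\rm SCAD}(x)=\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\},\qquad J'_{\rm MCP}(x)=\Big(\lambda-\frac xa\Big)_+.$$
With $b$ as above, write $J(x;\lambda,a)=\lambda b\,\varphi(x/b)$. Then $\varphi$ is even, is concave and nondecreasing on $[0,\infty)$, and satisfies
$$\psi(t)\le\varphi(t)\le\min\{|t|,1\},\qquad \psi(t)=\begin{cases}|t|-t^2/4,&|t|\le2,\\1,&|t|>2.\end{cases}\tag{3}$$
Indeed, $\varphi=\psi$ for MCP. For SCAD, $\varphi'-\psi'$ is positive on $(0,1)$, negative on $(1,2)$, and has integral zero.

We use only these properties, so the capped $\ell_1$ penalty is also covered. They imply that $\varphi$ is subadditive and 1-Lipschitz. Problem (1) is the minimization of
$$\Phi(x)=\sum_i\varphi(x_i/b).$$
The minimum is attained, since $\Phi$ is concave and bounded below on the intersection of the feasible set with each orthant. We write $T(x)=\{i:|x_i|\ge2b\}$ for the set of large components.

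### 2.2 Signal and measurement

The entries of $A$ are i.i.d. Gaussian. Their variance does not affect (1), and we set it to one. Fix $\rho\in(0,1)$. The components of $x^0$ are i.i.d. and independent of $A$. Each is zero with probability $1-\rho$ and is otherwise distributed as a variable $X$ with
$$EX^2=\sigma_x^2,\qquad EX^4<\infty,\qquad P(|X|\le t)\le Ct^{c}\quad(t>0)\tag{4}$$
for some $c,C>0$. This includes the Bernoulli–Gaussian signal of [7]. Let $S$ be the support of $x^0$. In the proofs we rescale so that $\sigma_x=1$ and $b=e^{-L}$.

Let $H(\kappa)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)$, and define
$$\Lambda(\kappa)=L+\frac12\ln\frac{e\rho(1-\kappa)L^3}{2H(\kappa)\ln L},\qquad \alpha_u(\kappa)=\kappa+\frac{H(\kappa)}{\Lambda(\kappa)+u}.\tag{5}$$
Secs. 3 and 4 decide whether a wrong feasible vector with $\Phi(x)\le\kappa N$ exists. In both sections $u\in\mathbb R$ and $\kappa_0\in(0,\rho)$ are fixed, $\kappa\in[\kappa_0,\rho]$, and
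$$\alpha=\alpha_u(\kappa),\qquad\delta=\alpha-\kappa,\qquad\nu^2=\rho(1-\kappa).$$

We always take $L$ sufficiently large and then let $N\to\infty$. The phrase *with high probability* (w.h.p.) and the symbols $o(N)$, $o(\sqrt N)$ and $o_N(1)$ refer to $N\to\infty$ at fixed $L$. The symbol $o_L(1)$ denotes a quantity that vanishes as $L\to\infty$, uniformly in $\varphi$ and $\kappa$, provided $N$ is large enough. Positive constants $c,C$ do not depend on $L,N,\varphi,\kappa$, while $c_L,C_L$ may depend on $L$. The Euclidean norm is written $|\cdot|$.

From (5), $\delta=(1+o_L(1))H(\kappa)/L$, and hence
$$H(\kappa)=\delta(\Lambda(\kappa)+u),\qquad L+\ln\frac{\nu L}{\sqrt{2e\delta\ln L}}=\Lambda(\kappa)-1+o_L(1).\tag{6}$$

### 2.3 Known properties of Gaussian matrices

Let $B$ be a matrix with i.i.d. standard Gaussian entries.

**(G1)** [23] A 1-Lipschitz function of the entries differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. If $B$ is $n_1\times n_2$ with $n_1\ge n_2$, then outside an event of the same probability its singular values are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.

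**(G2)** [24] For the same matrix, $P\big(s_{\min}(B)\le t(\sqrt{n_1}-\sqrt{n_2-1})\big)\le(Ct)^{n_1-n_2+1}+e^{-cn_1}$.

**(G3)** [25] If $B$ is $d\times n$ with $d<n$, then with probability at least $1-Ce^{-cd}$ every $z\in\ker B$ satisfies $|z|\le C\sqrt{\ln(en/d)/d}\,\|z\|_1$.

**(G4)** Let $W\subset\mathbb R^n$ be compact and convex, with intrinsic volumes $V_m(W)$ and Gaussian width $\mathsf w(W)=E\max_{w\in W}\langle g,w\rangle=V_1(W)/\sqrt{2\pi}$. Let $B$ be $m\times n$ with $m\le n$, and let $\omega_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball of $\mathbb R^m$. Tsirelson's formula $E\,{\rm vol}(BW)=(2\pi)^{-m/2}m!\,\omega_mV_m(W)$ [26] and the inequality $V_m\le V_1^m/m!$ [27] give
$$E\,{\rm vol}(BW)\le(2\pi e/m)^{m/2}\,\mathsf w(W)^m.$$

## 3. First moment analysis for SCAD and MCP

We condition on a realization of $x^0$ that obeys the law of large numbers. Let $K$ be an integer with $K/N\to\kappa$. We call $x$ a *competitor* if
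$$Ax=y,\qquad x\ne x^0,\qquad \Phi(x)\le\min\{K,\Phi(x^0)\}.$$
For a set $T$ of indices, put $\nu_T=|x^0_{T^c}|/\sqrt N$.

### 3.1 Competitors miss a part of the signal

**Lemma 1.** *W.h.p., every competitor satisfies $\nu_{T(x)}\ge L^{-C}$.*

*Proof.* Write $T=T(x)$ and $\ell=|S\setminus T|$. By (4), at most $N/(2L^{11})$ nonzero components of $x^0$ are smaller in modulus than a suitable negative power of $L$. It therefore suffices to prove $\ell\ge N/L^{11}$. Since $|T|\le K$, this is immediate if $\kappa\le\rho-2L^{-11}$.

Otherwise $M-|S|\ge\delta N/2$. Put $h=x-x^0\in\ker A$. Projecting orthogonally to the columns of $A_S$ shows that $h_{S^c}$ lies in the kernel of a Gaussian matrix with $M-|S|$ rows. Also, (G1) gives $s_{\min}(A_S)\ge c\sqrt N/L$ and $\|A\|\le3\sqrt N$. Together with (G3), we obtain w.h.p., for all $h\in\ker A$,
$$|h_{S^c}|\le LN^{-1/2}\|h_{S^c}\|_1,\qquad |h|\le L^2|h_{S^c}|.$$

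Set $t=\|h_{S^c}\|_1/(2N)$, which is positive because $h\neq0$. Then $|h|\le2L^3\sqrt N\,t$. The components of $h_{S^c}$ with modulus at least $t$ carry at least half of its $\ell_1$ norm. By the Cauchy–Schwarz inequality, there are at least $N/(4L^2)$ of them.

We have $\varphi(x_i/b)=1$ on $T$. Thus $\Phi(x)\le\Phi(x^0)$ and subadditivity imply
$$\sum_{i\notin S}\varphi(h_i/b)\le\sum_{i\in S\setminus T}\varphi(h_i/b).$$
Concavity gives $\varphi(h_i/b)\le(1+|h_i|/t)\varphi(t/b)$. Dividing by $\varphi(t/b)$, we find
$$\frac N{4L^2}\le\ell+2L^3\sqrt{\ell N}.$$
For large $L$ this excludes $\ell\le N/L^{11}$. ∎

### 3.2 Probability for a fixed support

**Lemma 2.** *Let $B$ be an $m\times n$ standard Gaussian matrix with $m\le n$, and let $v\ne0$. Let $W\ni0$ be compact and convex, with $|w|\le\epsilon|v|$ on $W$ for some $\epsilon<1$. Then*
$$P(Bv\in BW)\le\Big(\frac{\sqrt e\,\mathsf w(W)}{(1-\epsilon)|v|\sqrt m}\Big)^m.$$

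*Proof.* Let $P_\perp$ be the projection onto $v^\perp$. If $Bv=Bw$, then $(1-t)Bv=BP_\perp w$ with $|t|\le\epsilon$. Hence $Bv\in(1-\epsilon)^{-1}BP_\perp W$. The vector $Bv$ is independent of $BP_\perp$ and has density at most $(2\pi|v|^2)^{-m/2}$. Apply (G4), using $\mathsf w(P_\perp W)\le\mathsf w(W)$. ∎

Fix $T$ with $|T|=K-j$, $j\ge0$ and $\nu_T\ge L^{-C}$. A competitor with $T(x)=T$ satisfies $\sum_{i\notin T}\varphi(x_i/b)\le j$. We cover this nonconvex set by translates of a small convex set.

Let $\theta=(\ln L)^2/L$. Write $x_{T^c}/b=q+w$, where $q$ is obtained by rounding each component towards zero to a multiple of $\theta$. By (3),
$$\|q\|_1\le2j,\qquad\|q\|_\infty\le2,\qquad w\in W_j:=\Big\{w:\|w\|_\infty\le\theta,\ \|w\|_1\le\frac j{1-\theta/4}\Big\}.$$
For $0<t<1$, the number of vectors in $\mathbb Z^N$ with $\ell_1$ norm at most $R$ is at most $t^{-R}\big(\frac{1+t}{1-t}\big)^N$. Taking $t=L^{-2}$ and $R=2j/\theta$, the number of possible $q$ is at most
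$$\exp\big(4jL/\ln L+3N/L^2\big).\tag{7}$$

For $w\in W_j$ and $\tau>0$ we have $\langle g,w\rangle\le\tau\|w\|_1+\theta\sum_i(|g_i|-\tau)_+$, and $E(|g_i|-\tau)_+\le e^{-\tau^2/2}$. The choice $\tau^2=2\ln(L\ln^3L)$ gives
$$\mathsf w(W_j)\le(1+o_L(1))\,\beta N\sqrt{2\ln L},\qquad\beta:=\frac jN+\frac1{L^2\ln L}.$$

Put $v=x^0_{T^c}-bq$. Since $b=e^{-L}$, both $|bq|$ and $|bw|$ are $o_L(1)\nu_T\sqrt N$. The constraint $Ax=y$ reads
$$A_T(x_T-x_T^0)=A_{T^c}(v-bw).\tag{8}$$
Project (8) orthogonally to the columns of $A_T$. This gives $Bv\in B(bW_j)$, where, conditionally on $A_T$, the matrix $B$ is standard Gaussian with
$$m=M-|T|=\delta N+j+o(N)$$
rows. By Lemma 2, for fixed $(T,q)$ the conditional probability of this event is at most
$$\Big((1+o_L(1))\frac{b\beta\sqrt{2e\ln L}}{\nu_T\sqrt\delta}\Big)^m.\tag{9}$$

### 3.3 Summation over supports

**Proposition 1.** *(a) If $u<0$ and $L$ is large, then w.h.p. there is no competitor.*

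*(b) For every $\epsilon\in(0,1)$ there is $u_0>0$ with the following property. If $0<u\le u_0$ and $L$ is large, then w.h.p. every competitor satisfies*
$$\Big|\frac{|T(x)|}N-\kappa\Big|\le\epsilon,\qquad\Big|\frac{|T(x)\cap S|}N-\kappa\rho\Big|\le\epsilon,\qquad\Big|\frac{|x-x^0|^2/N}{\rho\kappa(1-\kappa)L/H(\kappa)}-1\Big|\le\epsilon.$$

*Proof.* For a small $\omega>0$, call $T$ *typical* if $||T\cap S|/N-\kappa\rho|\le\omega$ and $|\nu_T^2-\nu^2|\le\omega$.

Consider a random set that contains each index independently with probability $\kappa$. It equals a given set of size $K-j$ with probability at least $e^{-NH(\kappa)-Cj-o(N)}$. By Hoeffding's inequality and $\sum_i(x_i^0)^4\le CN$, it is atypical with probability at most $4e^{-c\omega^2N}$. So there are at most $e^{NH(\kappa)+Cj+o(N)}$ sets of size $K-j$, and for atypical sets this bound gains a factor $e^{-c\omega^2N}$.

Multiply $e^{NH(\kappa)+Cj+o(N)}$ by (7) and (9). The logarithm of the bracket in (9) is $-L+O(\ln L)$, so the terms proportional to $j$ add up to $-(1-o_L(1))jL$. With $\zeta=\beta L/\delta$, equation (6) bounds the logarithm of the product by
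$$\delta N\Big[u+1+\ln\zeta-(1-o_L(1))\zeta+\ln\frac\nu{\nu_T}+o_L(1)\Big].\tag{10}$$
Here $1+\ln\zeta-(1-o_L(1))\zeta\le o_L(1)$ for all $\zeta>0$, and $j$ takes at most $N+1$ values.

By Lemma 1, we need only consider sets with $\nu_T\ge L^{-C}$. For them (10) is at most $CN\ln L/L$, so the factor $e^{-c\omega^2N}$ excludes all atypical sets w.h.p. For typical sets, (10) is at most $\delta N(u+C\omega+o_L(1))$. Taking $\omega$ small proves (a).

For (b), note that (10) also excludes typical sets with $\zeta>\sqrt L$. For the remaining sets, $j\le\delta N/\sqrt L$. This gives the first two estimates and $m=(1+o_L(1))\delta N$.

Let $Z=A_T^+A_{T^c}$, where $A_T^+$ is the pseudoinverse. By (8),
$$|x-x^0|^2=|Z(v-bw)|^2+|v-bw|^2.\tag{11}$$
Given $A_T$, the vector $Zv$ is centred Gaussian with covariance $|v|^2(A_T^\top A_T)^{-1}$. Hence $|Zv|^2/|v|^2$ is distributed as a ratio $\chi^2_{|T|}/\chi^2_{m+1}$. By chi-square tail bounds, (G1) and (G2), outside an event of probability $Ce^{-c\epsilon^2m}$ we have
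$$\Big|\frac{m|Zv|^2}{|T||v|^2}-1\Big|\le\frac\epsilon2,\qquad\|Z\|\le\frac C\delta.$$
When these hold, the contribution of $bw$ to (11) is negligible. The third estimate then follows if $\omega$ is small, because $|v|^2/N=\nu^2+O(\omega)+o_L(1)$ and $|T|/m=(1+o_L(1))\kappa/\delta$.

Finally, $Z$ and $B$ are independent given $A_T$, and (9) holds for almost every $A_T$. The probability that some remaining pair $(T,q)$ yields a competitor while the exceptional event for $Z$ occurs is therefore at most
$$\exp\big(\delta N[u+C\omega-c\epsilon^2+o_L(1)]\big).$$
This tends to zero when $u_0$ and $\omega$ are small compared with $\epsilon^2$. ∎

## 4. Second moment analysis for SCAD and MCP

We now show that the constant in (5) cannot be changed.

**Proposition 2.** *If $u>0$ and $L$ is large, then w.h.p. there is a vector $x$ with $Ax=y$ and $\Phi(x)<\kappa N$.*

The proof occupies this section. Fix $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)<e^{u/4}$, and put
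$$p=\kappa-\delta/L,\qquad R=(1-\epsilon)\sqrt{2\ln L}.$$
The vector will have about $pN$ large components. Its small components are supplied by the following variant of Gluskin's estimate for Gaussian polytopes [28].

**Lemma 3.** *Let $g_1,\dots,g_{n'}$ be independent standard Gaussian vectors in $\mathbb R^m$, where $cN\le n'\le N$ and $m\le CN/L$. For large $L$, w.h.p. the set*
$$\Big\{\sum_lt_lg_l:\ \|t\|_1\le1,\ \|t\|_\infty\le L/N\Big\}$$
*contains the centred ball of radius $R$.*

*Proof.* For a unit vector $z$, we have $P(|\langle g_l,z\rangle|\ge R+1)\ge L^{\epsilon-1}$. So at least $n'L^{\epsilon-1}/2$ indices satisfy this inequality, except with probability $\exp(-n'L^{\epsilon-1}/8)$. This survives a union bound over a $1/L$-net of the sphere with at most $(3L)^m$ points.

By (G1), moving $z$ by at most $1/L$ changes at most $9N/L^2$ of the inner products by more than one. Thus every unit vector has at least $N/L$ inner products of modulus at least $R$. Averaging these with appropriate signs shows that the support function of the convex set is at least $R$ in every direction. ∎

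### 4.1 Centring of the feasible set

Different feasible vectors are correlated through $x^0$. We remove this correlation by measuring them from the minimum norm solution $\mu=A^+y$.

Let $\mathcal H=\{x^0,\mu\}^\perp$ and $n=M-1$. The kernel of $A$ is orthogonal to $\mu$ and contains $x^0-\mu$. By rotation invariance, given $(x^0,\mu)$, the space $\ker A\cap\mathcal H$ is a uniformly distributed subspace of codimension $n$ in $\mathcal H$. We represent it as $\ker G$, where $G:\mathcal H\to\mathbb R^n$ is a standard Gaussian map, whose law we denote by $\mathbb P$. Every point of $\mu+\ker G$ is feasible.

Again by invariance, $\mu=\vartheta x^0+\sqrt{\vartheta(1-\vartheta)}\,|x^0|\,\hat g$. Here $\hat g$ is a uniform unit vector orthogonal to $x^0$, and $\vartheta\to\alpha$ in probability. The empirical law of $(x_i^0,\mu_i)$ therefore converges in probability, with its moments up to order four, to that of
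$$\big(x_1^0,\ \alpha x_1^0+\sqrt{\alpha(1-\alpha)\rho}\,g_0\big),$$
where $g_0$ is an independent standard Gaussian. By the subsequence principle, we may treat $(x^0,\mu)$ as a deterministic sequence with this limit. In particular $|\mu|^2/N\to\alpha\rho$, and the Gram matrix of $(x^0,\mu)/\sqrt N$ has a nonsingular limit.

Let $T$ contain each index independently with probability $p$, and write $E_T$ for the corresponding average. For suitable $\epsilon_N\to0$ and $c>0$, the set $T$ is w.h.p. *regular* in the following sense.

- The sums over $T$ of $1$, $\mu_i^2$, $\mu_ix_i^0$ and $(x_i^0)^2$ are within $\epsilon_NN$ of $p$ times the full sums.
- Outside $S\cup T$ there are at least $cN$ indices with $|\mu_i|\le\epsilon$, and at least $cN$ with $|\mu_i|\ge1$.

For regular $T$, let $V_T=\mathbb R^T\cap\mathcal H$, and let $v_T$ be the point of minimum norm in $(\mathbb R^T-\mu)\cap\mathcal H$. Then
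$$m=m_T:=n-\dim V_T=\delta(1+1/L)N+o(N).$$

The vector $\bar v_T=\mu_T/p-\mu$ lies in $\mathbb R^T-\mu$ and is orthogonal to $V_T$. Its inner products with $x^0$ and $\mu$ are $o(N)$. Correcting these two inner products within the span of $\mu_T$ and $x^0_T$ gives, uniformly over regular sets,
$$v_T=\bar v_T+o_N(1)\mu_T+o_N(1)x_T^0,\qquad\frac{|v_T|^2}N\to\frac{\alpha\rho(1-p)}p=(1+o_L(1))\nu^2.\tag{12}$$
The purpose of the centring is the identity $E_T\bar v_T=0$.

Using the second regularity condition, form $cN$ disjoint pairs $(i,i')$ outside $S\cup T$ with $|\mu_i|\le\epsilon$ and $|\mu_{i'}|\ge1$. Normalizing $\mu_{i'}e_i-\mu_ie_{i'}$ gives orthonormal vectors $f_l\in\mathcal H$ with $\|f_l\|_1\le1+\epsilon$. They are orthogonal to $V_T$. They are also orthogonal to $v_T$, because $v_T=-\mu$ outside $T$.

Define
$$D_T={\rm dist}(Gv_T,GV_T),\qquad r=e^{-u/2}\,\frac{b\sqrt{2\delta\ln L}}{\nu L},\qquad\mathcal D_T=\{D_T\le r|v_T|(\sqrt m+N^{1/4})\}.$$
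Under $\mathbb P$, the distance $D_T$ is distributed as $|v_T|\chi_m$. Hence
$$\pi_T:=\mathbb P(\mathcal D_T)=e^{-mI+o(N)},\qquad I=-\ln r-\frac{1-r^2}2.$$
By (6), $I=\Lambda(\kappa)-1+u/2+o_L(1)$. Therefore $mI/N=\delta(\Lambda(\kappa)+u/2+o_L(1))$, and
$$1/\pi_T\le\exp\big(N[H(\kappa)-u\delta/3]\big).\tag{13}$$

### 4.2 Planted ensemble

For regular $T$, set
$$\eta^2=\frac{r^2|v_T|^2}{1-r^2},\qquad s^2=\frac{|v_T|^2+\eta^2}m,\qquad\xi=v_T+sg,$$
where $g$ is a standard Gaussian vector in $V_T$. Note that $s^2$ is of order $L$ and that $s/\eta=1/(r\sqrt m)$.

Let $\mathbb Q_\xi$ be the law under which the rows of $G$ are independent centred Gaussian vectors with covariance $\Sigma=({\rm Id}+\xi\xi^\top/\eta^2)^{-1}$. Equivalently,
$$\langle z,\Sigma z\rangle=\min_t\{|z-t\xi|^2+t^2\eta^2\}.\tag{14}$$
Let $\mathbb Q_T$ be the average of $\mathbb Q_\xi$ over $g$.

For constants $c_L,C_L>0$, define a compact set and an event by
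$$\mathcal K=\{z\in\mathcal H:\ |z|\le C_L\sqrt N,\ \Phi(\mu+z)\le(\kappa-c_L)N\},\qquad\mathcal E=\{\ker G\cap\mathcal K\ne\emptyset\}.$$

**Lemma 4.** *For suitable $c_L,C_L$, the following hold w.h.p. under $\mathbb Q_T$, uniformly over regular $T$: the event $\mathcal D_T$, the bound $d\mathbb Q_T/d\mathbb P\le e^{o(N)}/\pi_T$, and the event $\mathcal E$.*

*Proof.* By (14), the minimum of $\langle z,\Sigma z\rangle$ over $v_T+V_T$ is
$$\min_t\{(1-t)^2|v_T|^2+t^2\eta^2\}=r^2|v_T|^2.$$
So $D_T$ is distributed as $r|v_T|\chi_m$ under $\mathbb Q_\xi$, which proves the first claim.

For the second claim, we have
$$\frac{d\mathbb Q_\xi}{d\mathbb P}=\Big(\frac s\eta\Big)^n(m+|g|^2)^{n/2}e^{-|G\xi|^2/2\eta^2}.$$
Average over $g$, using $(m+|g|^2)^{n/2}e^{-|g|^2/2}\le n^{n/2}e^{-(n-m)/2}$. The remaining integral is Gaussian, and gives
$$\frac{d\mathbb Q_T}{d\mathbb P}\le(r\sqrt m)^{-m}\,n^{n/2}e^{-(n-m)/2}\,\Delta^{-1/2}e^{-D_T^2/2\eta^2},\tag{15}$$
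where $\Delta$ is the Gram determinant of $G|_{V_T}$.

The compression of $\Sigma$ to $V_T$ has one eigenvalue $m/(m+|g|^2)$, and its other eigenvalues equal one. Thus $\Delta$ is distributed as $\frac m{m+|g|^2}\prod_{i=m+1}^n\chi_i^2$ with independent factors. W.h.p.,
$$\ln\Delta=n\ln n-m\ln m-(n-m)+o(N),\qquad D_T^2/\eta^2=(1-r^2)m+o(N).$$
The right side of (15) is then $e^{mI+o(N)}$, as claimed.

For the third claim, let $\Pi$ be the projection of $\mathbb R^n$ onto $(GV_T)^\perp$. Since $\Sigma f_l=f_l$, the vectors $Gf_l$ are independent standard Gaussians, independent of $G$ restricted to $V_T+\mathbb Rv_T$. Apply Lemma 3 to the vectors $\Pi Gf_l$. We obtain $w$ in the span of the $f_l$ with $\Pi G(v_T+w)=0$ and
$$\|w\|_1\le(1+\epsilon)\frac{D_T}R\le e^{-u/4}\,\frac{b\delta N}L,\qquad|w|\le\frac{D_T}R\sqrt{\frac LN}.$$
The middle inequality uses $\mathcal D_T$, (12) and the choice of $\epsilon$.

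Choose $z\in V_T$ with $G(v_T+w+z)=0$. By (G1) and the eigenvalues above, w.h.p. $\|G\|\le3\sqrt N$ and $s_{\min}(G|_{V_T})/\sqrt N$ is bounded away from zero at fixed $L$. Hence $|v_T+w+z|\le C_L\sqrt N$.

The vector $\mu+v_T+z$ is supported on $T$, and $w$ vanishes on $T$. So (3) gives
$$\Phi(\mu+v_T+z+w)\le|T|+\frac{\|w\|_1}b\le\Big(\kappa-(1-e^{-u/4})\frac\delta L+o_N(1)\Big)N.$$
Take $c_L=(1-e^{-u/4})\delta/(2L)$. ∎

### 4.3 Correlation between two supports

Let $Y(G)=E_T[\mathbf 1\{T\text{ regular}\}\mathbf 1_{\mathcal D_T}/\pi_T]$. This is a normalized count of the supports that nearly fit the measurements.

**Lemma 5.** *Uniformly over regular $T'$, w.h.p. under $\mathbb Q_{T'}$ we have $Y\le e^{o(N)}$.*

*Proof.* Let $\xi=v_{T'}+sg$ be the planted vector. We first check that w.h.p.
$$cs^2N\le|\xi|^2\le Cs^2N,\qquad\sum_i\xi_i^4\le Cs^4N,\tag{16}$$
and
$$\min_t|\xi_U-t\mu_U|^2\ge cs^2L^{-6}N\quad\text{for all }U\subset T'\text{ with }|U|\ge N/L^2.\tag{17}$$

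The vector $g$ is a standard Gaussian vector $\tilde g\in\mathbb R^{T'}$ minus its projection on a plane. Thus (16) follows from (12) and the law of large numbers.

On $T'$ we have $\xi=s\tilde g+(1/p-1)\mu$ up to an error of norm $o(\sqrt N)$. For each $t$, the event $|\tilde g_i-t\mu_i|\le1/(4L^2)$ has probability at most $1/(4L^2)$. These strips form a Vapnik–Chervonenkis class as $t$ varies. By the uniform law of large numbers for independent points, w.h.p. every strip contains at most $N/(2L^2)$ indices. Each $U$ therefore has at least $N/(2L^2)$ indices outside every strip, which gives (17).

Fix $\xi$ satisfying (16) and (17). By Markov's inequality, it suffices to prove
$$E_T\big[\mathbf 1\{T\text{ regular}\}\,\mathbb Q_\xi(\mathcal D_T)/\pi_T\big]\le e^{o(N)}.\tag{18}$$

*Supports close to $T'$.* There are at most $\exp(CN\ln L/L^2)$ regular sets with $|T'\setminus T|<N/L^2$. Each has probability $e^{-NH(p)+o(N)}$, and $H(p)=H(\kappa)+O(L^{-2})$. By (13), their total contribution to (18) is at most one.

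*Other supports.* Define
$$c_T=\frac{\langle v_T,\xi\rangle}{|v_T|\,{\rm dist}(\xi,V_T)}.$$
Outside $T$, every vector of $V_T+\mathbb Rv_T$ is a multiple of $\mu$. So (16) and (17), with $U=T'\setminus T$, give
$$1-c_T^2=\frac{{\rm dist}(\xi,V_T+\mathbb Rv_T)^2}{{\rm dist}(\xi,V_T)^2}\ge cL^{-6}.$$

By (14), under $\mathbb Q_\xi$ the distance $D_T$ is distributed as $\chi_m$ times a number that is at least
$${\rm dist}(v_T,V_T+\mathbb R\xi)=|v_T|\sqrt{1-c_T^2}.$$
A change of variables shows that $P(\chi_m\le t/\varrho)\le\varrho^{-m}P(\chi_m\le t)$ for $0<\varrho\le1$. Hence
$$\mathbb Q_\xi(\mathcal D_T)/\pi_T\le(1-c_T^2)^{-m/2}\le\exp(CN\ln L/L).\tag{19}$$

Now put $X_T=\langle\bar v_T,\xi\rangle/(\sqrt N|\xi|)$. Under $E_T$ this is a sum of independent centred variables. By (16) and $\sum_i\mu_i^4\le CN$, we have $\sum_i\mu_i^2\xi_i^2\le C|\xi|^2$. Hoeffding's inequality gives
$$P(|X_T|>t)\le2e^{-cNt^2},\qquad P\big(|\xi_{T^c}|^2<\tfrac12(1-p)|\xi|^2\big)\le e^{-cN},\tag{20}$$
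with $c$ independent of $L$.

We have ${\rm dist}(\xi,V_T)\ge|\xi_{T^c}|$. So, by (12) and (20), regular sets outside a family of probability $3e^{-cN}$ satisfy both
$$|c_T|\le C|X_T|+o_N(1)\quad\text{and}\quad c_T^2\le1/2.$$
By (19), the exceptional family contributes at most one when $L$ is large. For the remaining sets,
$$(1-c_T^2)^{-m/2}\le e^{mc_T^2}\le\exp\big(C\delta NX_T^2+o(N)\big).$$
Since $\delta$ is small, (20) bounds the average of the right side by $e^{o(N)}$. This proves (18). ∎

### 4.4 Return to the original ensemble

*Proof of Proposition 2.* By Lemmas 4 and 5, there is $\gamma_N=o(N)$ such that
$$\begin{aligned}\frac12&\le E_T\Big[\mathbf 1\{T\text{ regular}\}\,\mathbb Q_T\Big(\mathcal E\cap\mathcal D_T\cap\Big\{\frac{d\mathbb Q_T}{d\mathbb P}\le\frac{e^{\gamma_N}}{\pi_T}\Big\}\cap\{Y\le e^{\gamma_N}\}\Big)\Big]\\&\le e^{\gamma_N}E_{\mathbb P}\big[\mathbf 1_{\mathcal E}\,Y\,\mathbf 1\{Y\le e^{\gamma_N}\}\big]\le e^{2\gamma_N}\mathbb P(\mathcal E).\end{aligned}$$
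Thus $\Psi(G)=\min_{z\in\mathcal K}|Gz|$ vanishes with probability at least $e^{-o(N)}$. The function $\Psi$ is $C_L\sqrt N$-Lipschitz. By (G1), $E\Psi=o(N)$, and so $\Psi=o(N)$ w.h.p.

Since $\alpha<1$, the nonzero singular values of $G$ are w.h.p. at least $c\sqrt N$. Some point of $\mathcal K$ is therefore within $o(\sqrt N)$ of $\ker G$. Projecting it onto $\ker G$ changes $\Phi(\mu+\cdot)$ by $o(N)$, because $\Phi$ is $\sqrt N/b$-Lipschitz. The resulting feasible vector has penalty at most $(\kappa-c_L/2)N$. ∎

## 5. Global optimality of the success solution

We now compare the wrong solutions with the true signal. In the statements we restore $\sigma_x$, so that $L=\ln(\sigma_x/b)$.

**Theorem 1.** *Fix $\rho\in(0,1)$, a signal distribution satisfying (4), and $u>0$. There is $b_0>0$ such that the following holds for SCAD and MCP, for all $\lambda>0$ and $a>1$ with $b\le b_0$, as $M/N\to\alpha\in(0,1)$.*

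1. *If $\alpha\ge\rho+H(\rho)/(\Lambda(\rho)-u)$, then w.h.p. $x^0$ is the unique global minimizer of (1).*
2. *If $\alpha\le\rho+H(\rho)/(\Lambda(\rho)+u)$, then w.h.p. $x^0$ is not a global minimizer of (1).*

*Proof.* Adding measurements shrinks the feasible set, so it is enough to treat equality in each part. Part 1 is Proposition 1(a) with $\kappa=\rho$ and $K=|S|\ge\Phi(x^0)$.

For part 2 we record a slightly more general fact. Fix $\alpha_*\in(0,\rho)$, and suppose that $\alpha_*\le\alpha\le\alpha_u(\rho)$ and $|u'|\le u/2$. The function $\kappa\mapsto\alpha_{u'}(\kappa)$ has derivative $1+o_L(1)$ on $[\alpha_*/2,\rho]$, and $\alpha_{u'}(\rho)-\alpha_u(\rho)\ge c/L^2$. Hence there is $\kappa(u')$ with
$$\alpha_{u'}(\kappa(u'))=\alpha,\qquad\alpha_*/2\le\kappa(u')\le\rho-L^{-3}.\tag{21}$$
On the other hand, (3) and (4) give w.h.p.
$$\Phi(x^0)\ge|T(x^0)|\ge(\rho-Cb^c-o_N(1))N>\kappa(u')N+1.\tag{22}$$
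Proposition 2 with $u'=u/2$ now supplies a feasible vector whose penalty is below $\Phi(x^0)$. ∎

Since $u$ is arbitrary, Theorem 1 is the precise form of (2). It can be inverted to give the critical nonconvexity parameters. For $\delta=\alpha-\rho>0$, put
$$b_*=\sigma_x\,H(\rho)\sqrt{\frac{e\rho(1-\rho)}{2\delta^3\ln(1/\delta)}}\ \exp\Big(-\frac{H(\rho)}\delta\Big).\tag{23}$$

**Corollary.** *For every $\epsilon\in(0,1)$ there are $\delta_0,b_0>0$ such that, for $0<\delta\le\delta_0$, perfect reconstruction succeeds w.h.p. if $b\le(1-\epsilon)b_*$ and fails w.h.p. if $(1+\epsilon)b_*\le b\le b_0$.*

*Proof.* At $b=b_*$ we have $\Lambda(\rho)=H(\rho)/\delta+o(1)$ as $\delta\to0$. Also $d\Lambda(\rho)/dL\ge1$ for large $L$. Apply Theorem 1 with $u=\frac12\ln(1+\epsilon)$. ∎

### 5.1 Comment on the RS limit

Let $X$ be Gaussian, and let $g$ be a standard Gaussian variable. In terms of $\tau=\lambda/\sqrt{\tilde\chi}$, the equation of [7] for the conjugate parameter $\tilde\chi$ of the success solution is $\alpha=F(\tau)$, where
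$$F(\tau)=\rho+\rho\tau^2E\varphi'(|X|/b)^2+(1-\rho)E(|g|-\tau)_+^2.$$
Their stability condition is $\rho+(1-\rho)P(|g|>\tau)<\alpha$. Its left side equals $F(\tau)-\tau F'(\tau)/2$, so the condition says that $F'(\tau)>0$. Since $F$ is convex and tends to infinity, $\alpha_c=\min_\tau F(\tau)$.

Taking $\tau^2=2L$, and using $P(|X|<2b)\le2e^{-L}$, gives
$$\alpha_c-\rho\le(4L+1)e^{-L}.$$
By Theorem 1, the true excess is asymptotic to $H(\rho)/L$. For small $b$ there is thus an interval of $\alpha$ in which the RS success solution is stable although (1) fails. In terms of the parameters, RS stability permits $b$ of order $\delta/\ln(1/\delta)$, whereas reconstruction requires the exponentially small value (23).

### 5.2 Comment on the failure solution

The same estimates describe the minimizers throughout the failure phase.

**Theorem 2.** *In the setting of Theorem 1, fix also $\alpha_*\in(0,\rho)$ and $\epsilon>0$. Let $b$ be sufficiently small and $\alpha_*\le\alpha\le\alpha_u(\rho)$. Then w.h.p. every global minimizer $\hat x$ satisfies*
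$$\frac1N\sum_iJ(\hat x_i;\lambda,a)=\lambda b\Big[\alpha-\frac{H(\alpha)}{\Lambda(\alpha)+\ln\frac{1-\alpha}\alpha+\epsilon_1}\Big],\tag{24}$$
$$\frac{|\hat x-x^0|^2}N=(1+\epsilon_2)\,\rho\sigma_x^2\,\frac{\alpha(1-\alpha)}{H(\alpha)}\,L,\tag{25}$$
$$\frac{|T(\hat x)|}N=\alpha+\epsilon_3,\qquad\frac{|T(\hat x)\cap S|}N=\alpha\rho+\epsilon_4,\tag{26}$$
*with $|\epsilon_i|\le\epsilon$.*

*Proof.* Take a small $u'\in(0,u/2]$, and define $\kappa(\pm u')$ by (21). By (22), every feasible $x$ with $\Phi(x)\le K=\lceil\kappa(\pm u')N\rceil$ is a competitor. Propositions 1(a) and 2 give
$$\kappa(-u')<\Phi(\hat x)/N<\kappa(u').$$
For $\kappa=\kappa(\pm u')$, we have
$$\Lambda(\kappa)=\Lambda(\alpha)+o_L(1),\qquad H(\kappa)=H(\alpha)\Big(1-\frac{H'(\alpha)+o_L(1)}L\Big).$$
It follows that
$$\kappa(\pm u')=\alpha-\frac{H(\alpha)}{\Lambda(\alpha)+H'(\alpha)\pm u'+o_L(1)},$$
which proves (24). Since $\hat x$ is a competitor at the level $\kappa(u')=\alpha-o_L(1)$, Proposition 1(b) gives (25) and (26) when $u'$ is small enough. ∎

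By (26), the large components of $\hat x$ overlap the true support no more than a random set of the same size would. By (25), the error exceeds that of the estimate $\hat x=0$ by a factor of order $L$.

No intermediate error occurs inside the window left open by Theorem 1. Take $u$ small and $\alpha_u(\rho)\le\alpha\le\alpha_{-u}(\rho)$. A minimizer other than $x^0$ remains a competitor, with $K=|S|$, after measurements are deleted down to the rate $\alpha_u(\rho)$. Proposition 1(b) shows that it satisfies (25) w.h.p. In this sense the transition is of first order for small $b$.

## 6. Summary and discussion

We have determined the limit of perfect reconstruction by SCAD and MCP minimization for small nonconvexity parameters, up to an error $o(L^{-2})$ in the measurement rate. At this precision, the penalty enters only through its width $b$, and the signal only through $\rho$ and $\sigma_x$. The limit is set by distant solutions with almost random supports. A local stability analysis of the true signal does not detect them.

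The theorems take $N\to\infty$ first and then require $b$ to be small. They do not give the exact limit at a prescribed moderate value such as $\lambda=0.1$, and the $o(1)$ term in (2) may decay slowly. They concern global minimizers and do not improve the algorithmic limits of [7, 8].

Theorem 2 does bear on the interpretation of those algorithms. For small $\lambda$, the RS error in [7] diverges in part of the failure phase. We have shown that a large error is a property of the optimization problem itself, and that it grows as $\ln(1/\lambda)$. Whether message passing with replica symmetry breaking reproduces the coefficient in (25) remains open.
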